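# Efficient Learning Algorithms Yield Exponential Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortnow and Klivans proved that a polynomial-time PAC learner for a circuit class C gives a language in BPEXP without polynomial-size C-circuits. Later work weakened the hypothesis and shrank the uniform class, but the arguments for randomized learners stop at half-exponential circuit size. We pass this limit. If C is closed under restrictions and PAC learnable in polynomial time with membership queries under the uniform distribution, then either P has no polynomial-size C-circuits, or BPE with one bit of advice requires *unrestricted* circuits of size $2^{\Omega(n)}$. Without advice we reach $\alpha$-exponential size for $\alpha$ arbitrarily close to 1.

At exponential sizes we obtain a connection with no loss. For every $s(n)\ge 2^{\Omega(n)}$, a non-trivial randomized learner for circuits of size $s(n)$ gives a language in BPE/1 without circuits of size $s(n)$.

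The proofs use the iterated win-win method of Chen, Lu, Oliveira, Ren and Santhanam. The main step uses the learner to turn a hard function on many variables into a fixed hard function on few variables.

## 1 Introduction

A learning algorithm for a class C must fail on most functions, and every function on which it fails lies outside C. To obtain a circuit lower bound one has to single out such a function explicitly. Fortnow and Klivans [1] first did this in general. They showed that deterministic subexponential-time exact learning of C implies $\mathsf{EXP}^{\mathsf{NP}}\not\subseteq C[\mathsf{poly}]$, and that randomized polynomial-time exact or PAC learning implies $\mathsf{BPEXP}\not\subseteq C[\mathsf{poly}]$.

Two lines of work followed. For deterministic learners, Harkins and Hitchcock [2] removed the NP oracle. Klivans, Kothari and Oliveira [3] then gave a direct diagonalization that costs little more than running the learner.

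For randomized learners much less is known. Volkovich [4] showed that polynomial-time learning implies $\mathsf{BPP}/1\not\subseteq C[n^k]$ for every $k$. Oliveira and Santhanam [5] showed that non-trivial learning of $C[\mathsf{poly}]$ implies $\mathsf{BPE}\not\subseteq C[n^k]$ for every $k$. There are versions for quasi-linear size [6] and for quantum learners [7]; see [8] for a recent survey. These proofs split into two cases according to the hardness of a complete problem for a large class. At size $s$ such a split needs roughly $s(s(n))\le 2^n$, so it stops at *half-exponential* size [9]. This is so even if all Boolean circuits are learnable in polynomial time.

### 1.1 Exponential Lower Bounds from Learning

Throughout, circuit classes are closed under restrictions. Learners are randomized, may ask membership queries, and need only work under the uniform distribution. We write $\mathsf{BPE}=\mathsf{BPTIME}(2^{O(n)})$. Our main theorem is the following.

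**Theorem 1.** *Let C be a circuit class that is PAC learnable in polynomial time. Then either $\mathsf P\not\subseteq C[\mathsf{poly}]$, or $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^{\epsilon n})$ for some $\epsilon>0$.*

Each alternative implies Volkovich's bound, the second by padding. For unrestricted circuits the first alternative is false, which leaves a bound that is optimal up to the constant in the exponent:

**Corollary 1.** *If Boolean circuits are PAC learnable in polynomial time, then some language in $\mathsf{BPE}/1$ requires circuits of size $2^{\Omega(n)}$ on infinitely many input lengths.*

We also pass half-exponential size with no advice. Call $\lambda:\mathbb N\to\mathbb N$ *admissible* if it is nondecreasing, unbounded, computable in time $\mathsf{poly}(n)$ and $o(n)$, and if for some constant $k$ its $k$-fold iterate satisfies $\lambda^{(k)}(n)\le\log n$ for all large $n$.

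**Theorem 2.** *Let C be a circuit class that is PAC learnable in polynomial time. Then either $\mathsf P\not\subseteq C[\mathsf{poly}]$, or $\mathsf{BPE}\not\subseteq\mathsf{SIZE}(2^{\lambda(n)})$ for every admissible $\lambda$.*

If $\lambda$ is a compositional $k$-th root of the logarithm, then $2^{\lambda(n)}$ is $(1-1/k)$-exponential in the scale of [9]. The earlier arguments reach $k=2$. Explicit examples for larger $k$ appear in Section 4. Randomized exact learners can be converted to PAC learners with membership queries [10]. Theorem 2 therefore strengthens both Theorem 2 and Theorem 4 of [1], for classes closed under restrictions.

Slower learners also give bounds far above half-exponential.

**Theorem 3.** *Let C be a circuit class that is PAC learnable in quasi-polynomial time. Then either some language in $\mathsf P$ has no C-circuits of quasi-polynomial size, or $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^{n^\epsilon})$ for some $\epsilon>0$.*

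Finally, *every* function can be learned with advantage $\gamma$ from about $2\gamma2^n$ queries. Call a learner *non-trivial* if it runs in time $2^{O(n)}$ and achieves advantage $\gamma\ge 3\cdot2^{-n/2}$ from at most $\gamma2^n$ queries. Section 5 has the full definition.

**Theorem 4.** *Let $\delta>0$. For each $n$ let $\mathcal F_n$ be any set of $n$-variable Boolean functions that includes all those of circuit size at most $2^{\delta n}$. If $(\mathcal F_n)$ has a non-trivial learner, then there is a language in $\mathsf{BPE}/1$ whose $n$-th slice lies outside $\mathcal F_n$ for infinitely many $n$.*

For example, a non-trivial learner for size $2^n/n^3$ gives $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^n/n^3)$.

### 1.2 Our Approach

We use the iterated win-win method of Chen, Lu, Oliveira, Ren and Santhanam [11]. It has given exponential lower bounds for $\mathsf{S_2E}/1$ [12] (Li [13] removed the advice) and for $\mathsf E^{\mathsf{prMA}}/1$ [14]. These classes are not known to lie in $\mathsf{BPE}/1$, even if circuits are learnable.

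The theorem of [11] finds, infinitely often, a fixed member of any dense set that is decidable in polynomial time. It would give Corollary 1 if failure of the learner defined such a set. But a randomized learner can succeed with any probability on a function outside C, so we have only a promise problem. For dense promise properties of $N$-bit strings, the construction in [15, Theorem 126] takes time $2^{N^\gamma}$ and $N^\gamma$ advice bits. The exponential lower bound of [16] for BPE with an oracle for circuit minimization similarly uses $2^{\epsilon n}$ advice bits.

We start with a very slow deterministic computation that prints a hard truth table, and transform it in three steps.

1. We encode the computation as a function $W$ built from low-degree polynomials. If $W$ has small circuits, the learner recovers the polynomials one after another and so finds the table quickly. This use of a learner comes from [17; 1], and the encoding follows [18; 19; 20].
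2. If $W$ has no small circuits, it gives a hitting set generator whose seed length is linear in the number of variables of $W$. We use a version of Umans' construction [21].
3. The hitting set is far too large to list. We use it both for candidate truth tables and for the learner's coins, and deterministically select a *short* list of tables, one of which is hard. The selection adapts the halving idea used to derandomize two-sided error with hitting sets [22; 23].

So either we can compute the old table quickly, or we have a new computation that prints a hard table and is less slow relative to that table's length. Then we repeat.

Steps 2 and 3 condense hardness in the sense of [24]. Our contribution is to obtain this condensation from a randomized learner, and to carry out all three steps in one model of computation in which they can be iterated. For Theorem 2 we use a constant number of very long steps, in the spirit of the translation argument of [25].

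### 1.3 Outline

Section 2 fixes the models and lists the standard tools. Section 3 proves the three steps. Section 4 iterates them and proves Theorems 1, 2 and 3. Section 5 proves Theorem 4.

## 2 Preliminaries

Logarithms are to base two. Boolean circuits have arbitrary gates of fan-in at most two, including constants. The size of a circuit is its number of inputs plus its number of gates, and $\mathrm{size}(f)$ is the least size of a circuit for $f$. Fixing inputs does not increase size. We identify functions with their truth tables.

A language is in $\mathsf{SIZE}(s)$ if its $n$-th slice has size at most $s(n)$ for all large $n$. It is in $\mathsf{BPTIME}(t)/1$ if a time-$t$ randomized algorithm decides it with error at most $1/3$ when given the correct advice bit for the input length. Nothing is required when the bit is wrong.

### 2.1 Learning Circuit Classes

A *circuit class* C is a set of circuits with a size measure that is at least the number of inputs. We require that fixing inputs of a C-circuit gives a C-circuit of no larger size, and that C-circuits have equivalent Boolean circuits of polynomially related size. We write $C[s]$ and $C[\mathsf{poly}]$ for the corresponding classes of languages.

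A PAC learner receives $n$, a bound on the size of the target, accuracy and confidence parameters, and membership queries. Its hypothesis must be evaluable within its time bound.

Let $T(s)\ge s$ be nondecreasing and time-constructible, and let $T^{-1}(x)=\max\{s:T(s)\le x\}$. We say that *circuits are learnable in time $T$* if some randomized algorithm behaves as follows for all large $s$.

- Given $n$, $s$ and membership queries to any $f:\{0,1\}^n\to\{0,1\}$, it halts within $T(s)$ steps and outputs a circuit $h$ described by at most $T(s)$ bits.
- If $\mathrm{size}(f)\le s$, then with probability at least $1-1/s$ the circuit $h$ agrees with $f$ on at least a $1-1/s$ fraction of inputs.

**Fact 1.** *If C is PAC learnable in polynomial time and $\mathsf P\subseteq C[\mathsf{poly}]$, then circuits are learnable in polynomial time. The same holds with "quasi-polynomial" in all three places.*

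Proof: Circuit evaluation is in P. Take a C-circuit that evaluates size-$s$ circuits, and fix its description inputs and its unused inputs. This shows that every function of size at most $s$ has a C-circuit of size polynomial (or quasi-polynomial) in $s$. Run the learner for C with this size bound, and convert its hypothesis to a circuit. $\square$

### 2.2 Programs with Restrictions

A *program* of *width* $\ell$ and *length* $S$ is a list of $S$ lines, each denoting a Boolean function of $x_1,\dots,x_\ell$. The first $\ell$ lines are the variables. Each later line is either the NAND of two earlier lines, or a restriction $g|_{x_i=0}$ or $g|_{x_i=1}$ of an earlier line $g$. A restriction is still regarded as a function of all $\ell$ variables. This is a Boolean version of circuits with projection gates [26].

Some final lines are designated as outputs. The program *computes* the map that they define, and it *prints* the value of this map at $0^\ell$.

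**Fact 2.**

1. *The string printed by a program can be found deterministically in time $\mathsf{poly}(S)\,2^{O(\ell)}$.*
2. *A circuit of size $s$ can be applied to existing lines by adding $O(s)$ lines.*
3. *Split the variables into $y$ and $z$. If $B$ lines give the binary digits of an integer $\varphi(y,z)\ge0$, then the digits of $\sum_z\varphi(y,z)$ and of $\min_z\varphi(y,z)$ can be obtained by adding $\mathsf{poly}(B,\ell)$ lines and no variables.*

Proof: For the first item, tabulate every line. The second is immediate. For the third, eliminate the variables of $z$ one at a time, each time combining the two restrictions with a circuit for the sum or the minimum. $\square$

### 2.3 Polynomials, Codes and Designs

**Fact 3** (Self-correction [27; 28]). *Let $P:\mathbb F^v\to\mathbb F$ have total degree at most $\Delta$, where $|\mathbb F|\ge\Delta+2$. Given an oracle that differs from $P$ on at most a $1/(3\Delta+3)$ fraction of points, one can compute $P$ at any point with error probability $\eta$ in time $\mathsf{poly}(\Delta,v,\log|\mathbb F|,\log(1/\eta))$.*

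**Fact 4** (List decoding; see [29]). *For all $K$ and $\eta>0$ there is a binary code for $K$-bit messages whose length is a power of two bounded by $\mathsf{poly}(K,1/\eta)$. In time $\mathsf{poly}(K,1/\eta)$ one can encode, and one can list all messages whose codewords agree with a given word on at least a $1/2+\eta$ fraction of positions.*

**Fact 5** (Designs [30]). *If $\mu\le\nu=O(\mu)$, then for some $d=O(\mu)$ one can construct in time $2^{O(\mu)}$ a family of $2^\mu$ subsets of $\{1,\dots,d\}$, each of size $\nu$, with pairwise intersections of size at most $\mu$.*

A *dense test* is a circuit that accepts at least half of its inputs. Applied to a longer string, it reads a prefix. A map *hits* the test if the test accepts some value of the map, and *misses* it otherwise.

## 3 Condensing Hardness with a Learning Algorithm

In this section we assume that circuits are learnable in time $T$. The letter $b$ denotes an integer constant, which may depend on the learner and is large enough for Lemmas 1, 3 and 4.

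### 3.1 Evaluating a Program by Learning

**Lemma 1.** *From a program $\Pi$ of width $\ell\ge2$ and length $S$ one can build, in time $\mathsf{poly}(S)$, a program $\Pi^*$ of width at most $b(\ell+\log S)$ and length at most $S^b$ that computes a Boolean function $W$ with the following properties.*

1. *If a circuit of size $s$ agrees with $W$ on at least a $1-S^{-b}$ fraction of inputs, then $\mathrm{size}(W)\le sS^b$.*
2. *There is a randomized algorithm $\mathrm{Eval}(\Pi,s)$, running in time $\mathsf{poly}(S,T(s))$, that outputs the string printed by $\Pi$ with probability at least $2/3$ whenever $s\ge\max(\mathrm{size}(W),S^b)$.*

Proof: Let $q$ be the least power of two with $q\ge\ell$. Let $\mathbb F$ be the field of size $q^3$, with elements written as $\kappa=3\log q$ bits. Identify $\{0,1\}^{\log q}$ with a subset $H\subseteq\mathbb F$. Split the variables into $v=\lceil\ell/\log q\rceil$ groups of $\log q$, adding dummy variables to the last group if needed.

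Each line $g$ is now a function on $H^v$. It has a unique extension $\hat g:\mathbb F^v\to\mathbb F$ of degree less than $q$ in each coordinate.

For $\alpha\in H$ let $\delta_\alpha$ be the univariate polynomial of degree less than $q$ that is 1 at $\alpha$ and 0 on the rest of $H$. For a coordinate $t$ and a map $\pi:H\to H$ define
$$(L_{t,\pi}P)(y)=\sum_{\alpha\in H}\delta_\alpha(y_t)\,P(y_1,\dots,y_{t-1},\pi(\alpha),y_{t+1},\dots,y_v).$$
This has degree less than $q$ in $y_t$, and its degree in each other coordinate is at most that of $P$. Uniqueness of extensions gives the following.

- If $g$ is a variable, then $\hat g$ is an explicit polynomial in one coordinate.
- If $g$ is a restriction of $g'$ at a variable in group $t$, then $\hat g=L_{t,\pi}\hat g'$, where $\pi$ overwrites that bit.
- If $g$ is the NAND of $g'$ and $g''$, put $Q_0=1-\hat g'\hat g''$ and $Q_t=L_{t,\mathrm{id}}Q_{t-1}$ for $t=1,\dots,v$. Then $\hat g=Q_v$.

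List all these polynomials in order, including the $Q_t$, as $P_1,\dots,P_m$. Here $m\le S(v+1)$. Each has total degree at most $\Delta=2(q-1)v\le|\mathbb F|-2$. Each value $P_j(y)$ is computable in time $\mathsf{poly}(q)$ from $y$ and at most $q$ values of earlier polynomials. These values are taken at $y$ itself, or at $y$ with one coordinate replaced by a constant.

Let $W(j,i,y)$ be the $i$-th bit of $P_j(y)$, or 0 if an index is out of range. It has $\lceil\log m\rceil+\lceil\log\kappa\rceil+v\kappa=O(\ell+\log S)$ variables. The program $\Pi^*$ keeps $\kappa$ lines for each $P_j$. It obtains them from earlier lines by restrictions and a circuit, using $\mathsf{poly}(q)$ new lines. A final multiplexer selects by $(j,i)$. The total length is $\mathsf{poly}(S)$.

*Correcting an approximation.* There are at most $4m\kappa$ settings of the index bits. So a circuit as in item 1 computes each $P_j$ on all but a $4m\kappa S^{-b}\le1/(3\Delta+3)$ fraction of points. Apply Fact 3 with $\eta<2^{-v\kappa}$, and for each $j$ fix coins that work at every point. This gives a circuit for $W$ of size $s\cdot\mathsf{poly}(S)$, where the polynomial does not depend on $b$.

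*The algorithm Eval.* For $j=1,\dots,m$, run the learner with bound $s$ on each of the $\kappa$ functions $W(j,i,\cdot)$. Answer membership queries by the formula for $P_j$. Obtain the required values of earlier polynomials by applying Fact 3 to their hypotheses. At the end, use Fact 3 to evaluate the extensions of the output lines at the point representing $0^\ell$.

There are at most $E=m\kappa qT(s)+S$ calls to Fact 3, and we make each with $\eta=1/(6E)$. Every target function has size at most $s$. If the $\kappa$ runs for $P_j$ succeed, their hypotheses together give $P_j$ on all but a $\kappa/s\le1/(3\Delta+3)$ fraction of points, so Fact 3 applies to them.

Consider the first failure, if there is one. It occurs in a call to Fact 3 with probability at most $1/6$. It occurs in a run of the learner whose queries were all answered correctly with probability at most $m\kappa/s\le1/6$. If there is no failure, the output is correct. $\square$

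### 3.2 Hitting Sets from a Hard Function

The generator in this subsection follows Umans [21]. We give a full proof because we need to compute it by a program of small width. We first treat strings of polynomial length. A string that fails to give a hitting set can be recovered from a short sketch, and the sketch does not depend on the test.

**Lemma 2.** *Let $M=2^\mu$ be large and let $K=M^8$. There are $\mathsf{poly}(M)$-time computable maps*
$$\mathrm{NW}:\{0,1\}^K\times\{0,1\}^{O(\mu)}\to\{0,1\}^M,\qquad \mathrm{Sk}:\{0,1\}^K\times\{0,1\}^{O(\mu)}\to\{0,1\}^{M^7}$$
*with the following property. For every dense test $D$ of size at most $M$ there is a circuit $R$ of size $\mathsf{poly}(M)$ such that, for every $x$ for which $\mathrm{NW}(x,\cdot)$ misses $D$,*
$$\Pr_w[R(w,\mathrm{Sk}(x,w))=x]\ge1-1/M^2.$$

Proof: Let $\bar x$ be the encoding of $x$ from Fact 4 with $\eta=1/(4M)$. Its length is $2^\nu$, where $8\mu\le\nu=O(\mu)$. Take sets $I_1,\dots,I_M\subseteq\{1,\dots,d\}$ from Fact 5. For $\tau\in\{0,1\}^d$, the $i$-th bit of $\mathrm{NW}(x,\tau)$ is the bit of $\bar x$ at position $\tau|_{I_i}$.

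Let $j<i$. As $\tau$ is changed inside $I_i$, the $j$-th bit depends only on the at most $\mu$ coordinates in $I_i\cap I_j$. Let $\mathrm{Tab}(x,\tau)$ consist of the tables of these dependences for all pairs $j<i$. It has at most $M^3$ bits.

Given $i$, $\tau$ and $z\in\{0,1\}^M$, define a word $Y_{i,\tau,z}$ of length $2^\nu$. Its bit at position $\xi$ is
$$z_i\oplus D(y_1,\dots,y_{i-1},z_i,\dots,z_M),$$
where $y$ is the value of $\mathrm{NW}(x,\cdot)$ on $\tau$ with the coordinates in $I_i$ replaced by $\xi$. The word can be computed from $\mathrm{Tab}(x,\tau)$, $i$, $z$ and $D$.

Suppose that $\mathrm{NW}(x,\cdot)$ misses $D$. Let $p_i$ be the probability that $D$ accepts $i$ bits of generator output followed by uniform bits. Then $p_0\ge1/2$ and $p_M=0$, so we may fix $i=i(x)$ with $p_{i-1}-p_i\ge1/(2M)$. Conditioning on whether $z_i=y_i$ shows that the expected agreement of $Y_{i,\tau,z}$ with $\bar x$, over random $\tau$ and $z$, is $1/2+p_{i-1}-p_i$.

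Call $(\tau,z)$ *good* for $x$ if the agreement is at least $1/2+1/(4M)$. By averaging, at least a $1/(2M)$ fraction of pairs are good. Call $\tau$ *useful* for $x$ if $(\tau,z)$ is good for at least a $1/(4M)$ fraction of the strings $z$. Then at least a $1/(4M)$ fraction of the strings $\tau$ are useful.

Choose a list $Z$ of $4M(K+d)$ random strings $z$. For a given $x$ and a useful $\tau$, it contains no good $z$ with probability at most $e^{-(K+d)}$. There are at most $2^{K+d}$ pairs $(x,\tau)$, so we can fix one list $Z$ that serves all of them.

The seed $w$ has two independent parts. The first has $2d$ bits and specifies $8M^3$ pairwise independent uniform strings $\tau_k\in\{0,1\}^d$. By Chebyshev's inequality, the probability that none of them is useful is at most $4M/(8M^3)=1/(2M^2)$.

List-decode $Y_{i,\tau_k,z}$ for all $i$, all $k$ and all $z\in Z$. This gives at most $\Lambda=\mathsf{poly}(M)$ candidates, where the bound $\Lambda$ does not depend on $D$. If some $\tau_k$ is useful, then $x$ is a candidate.

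The second part of $w$ is a random point in a binary field of size $\mathsf{poly}(M)$ with at least $2M^2K\Lambda$ elements. The *fingerprint* of a $K$-bit string is the value at this point of the polynomial with those coefficients. Except with probability $1/(2M^2)$, no candidate other than $x$ has the fingerprint of $x$.

Let $\mathrm{Sk}(x,w)$ consist of all the $\mathrm{Tab}(x,\tau_k)$ and the fingerprint of $x$. This is at most $8M^6+O(\mu)\le M^7$ bits, and we pad it with zeros. The circuit $R$ has $D$ and $Z$ built in. It computes the candidates and outputs one with the right fingerprint. $\square$

**Lemma 3.** *Let $M=2^\mu$ be large. Suppose a program of width $\ell\le M$ and length $S$ computes a Boolean function $W$. In time $\mathsf{poly}(S,M)$ one can build a program of width at most $b(\ell+\mu)$ and length at most $S+M^b$ that computes a map $G$ with $M$ output bits and the following property. If $G$ misses a dense test of size at most $M$, then some circuit of size at most $M^b$ agrees with $W$ on at least a $1-1/M$ fraction of inputs.*

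Proof: Let $u=\lceil\ell/\mu\rceil\le M$. Add dummy variables so that the input $p$ of $W$ has $(u+7)\mu$ bits, and let $W_0$ be the resulting truth table.

Given sketch seeds $w_1,\dots,w_u$, define $W_1,\dots,W_u$ as follows. To obtain $W_j$, cut $W_{j-1}$ into consecutive blocks of length $K=M^8$ and replace each block $x$ by $\mathrm{Sk}(x,w_j)$. Thus $W_j$ has length $M^{u+7-j}$.

For $1\le j\le u$, let $X_j$ be the block of $W_{j-1}$ indexed by the first $(u-j)\mu$ bits of $p$. The block $X_1$ contains $W(p)$. For $j<u$, the string $\mathrm{Sk}(X_j,w_j)$ is a substring of $X_{j+1}$, at a place determined by $p$. Also $\mathrm{Sk}(X_u,w_u)=W_u$. Define
$$G(p,w_1,\dots,w_u,j,\tau)=\mathrm{NW}(X_j,\tau),$$
where $j$ is encoded in $\mu$ bits and out-of-range values are read as 1. The number of variables is $O(u\mu)=O(\ell+\mu)$.

*The program.* Suppose one line computes $W_{j-1}$ as a function of $w_1,\dots,w_{j-1}$ and an address, namely the first $(u+8-j)\mu$ bits of $p$. The bits of $X_j$ are the $K$ restrictions of this line at its last $8\mu$ address variables. A circuit for Sk followed by a multiplexer then gives a line for $W_j$. One more multiplexer and a circuit for NW give $G$. In all we add $\mathsf{poly}(M)$ lines.

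*The reconstruction.* Suppose $G$ misses a dense test $D$ of size at most $M$, and take $R$ from Lemma 2. Then $\mathrm{NW}(X_j,\cdot)$ misses $D$ for every value that $X_j$ can take. Fix $p$. Since $X_j$ depends only on $w_1,\dots,w_{j-1}$, the equations
$$R(w_j,\mathrm{Sk}(X_j,w_j))=X_j\qquad(j=1,\dots,u)$$
all hold with probability at least $1-u/M^2\ge1-1/M$ over the seeds.

By averaging, fix the seeds and the dummy variables so that the equations hold for at least a $1-1/M$ fraction of inputs. Build the seeds and $W_u$ into a circuit. On each such input the circuit recovers $X_u,X_{u-1},\dots,X_1$ with $u$ copies of $R$, and reads off $W(p)$. Its size is $\mathsf{poly}(M)$. $\square$

### 3.3 Selecting a Hard Truth Table

Let $N=2^n$ and $\sigma(n)=T^{-1}(2^{n/2})$. Call a function $F$ of $4n$ variables *hard* if $\mathrm{size}(F)>\sigma(n)$.

Define a deterministic predicate $A(f,r)$ for $f\in\{0,1\}^N$ and $r\in\{0,1\}^{N^2}$. Run the learner $N$ times on $f$ with bound $\sigma(n)$, using disjoint parts of $r$ as coins. Accept if some hypothesis agrees with $f$ on at least $3/4$ of the inputs. For large $n$ we have:

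- **(A1)** If $\mathrm{size}(f)\le\sigma(n)$, then $\Pr_r[A(f,r)=0]\le2^{-N}$.
- **(A2)** At least half of all $f$ satisfy $A(f,r)=0$ for every $r$.

The first holds by independence of the runs. For the second, there are fewer than $2^{\sqrt N+1}$ possible hypotheses. By Hoeffding's inequality, each has agreement at least $3/4$ with at most an $e^{-N/8}$ fraction of all $f$.

Circuits for $A$ can be built in time $\mathsf{poly}(N)$. Fix an integer $a\ge2$ such that, for large $n$, every conjunction of at most $N^2+1$ copies of $A$ or of its negation has size at most $N^a$.

**Lemma 4.** *Let $n$ be large. Suppose a program of width $\ell\le N^2$ and length $S$ computes a map $G$ with at least $N^2$ output bits. In time $\mathsf{poly}(S,N)$ one can build a program of width $2\ell$ and length at most $2S+N^b$ that prints a function $F$ of $4n$ variables. If $G$ hits every dense test of size at most $N^a$ with at most $N^2$ inputs, then $F$ is hard.*

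Proof: For $y,z\in\{0,1\}^\ell$, let $f(y)$ be the first $N$ bits of $G(y)$ and let $r(z)$ be the first $N^2$ bits of $G(z)$. Put $U_0=\{0,1\}^\ell$. For $j=1,\dots,\ell+1$:

1. Choose $f_j$ among the strings $f(y)$ so as to minimize the number of $z\in U_{j-1}$ with $A(f_j,r(z))=1$. Break ties lexicographically.
2. Put $U_j=\{z\in U_{j-1}:A(f_j,r(z))=1\}$.

Let $F$ be the concatenation $f_1\cdots f_{\ell+1}$, padded with zeros to length $N^4$.

The program starts with two copies of the given one, on variables $y$ and $z$. It keeps a line for the indicator function of $U_j$. For step 1 it sums over $z$ to obtain the count for each $y$. It then minimizes over $y$ the integer whose digits are this count followed by $f(y)$. By Fact 2, each round adds $\mathsf{poly}(N)$ lines.

Now assume that $G$ hits all the stated tests. We claim that $|U_j|\le|U_{j-1}|/2$. If not, then for every $y$, more than half of the $z\in U_{j-1}$ satisfy $A(f(y),r(z))=1$. Draw $z_1,\dots,z_\ell$ independently from $U_{j-1}$. A given $f(y)$ is rejected with all of $r(z_1),\dots,r(z_\ell)$ with probability less than $2^{-\ell}$. By a union bound over $y$, there is a draw for which $G$ misses the test
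$$D(f)=\bigwedge_{k=1}^{\ell}\neg A(f,r(z_k)).$$
This test has size at most $N^a$ and is dense by (A2), which is a contradiction.

It follows that $U_{\ell+1}$ is empty. In other words, $G$ misses
$$D'(r)=\bigwedge_{j=1}^{\ell+1}A(f_j,r).$$
Since $D'$ has size at most $N^a$, it is not dense. If $F$ were not hard, each $f_j$ would have size at most $\sigma(n)$, being a restriction of $F$. By (A1), $D'$ would then accept at least a $1-(N^2+1)2^{-N}\ge1/2$ fraction of its inputs. Hence $F$ is hard. $\square$

### 3.4 Combining the Steps

**Lemma 5.** *There is an integer $c\ge2$ such that, for all large $n$, the following programs can be built in time $2^{O(n)}$. Each has length at most $2^{cn}$ and prints a function of $4n$ variables.*

1. *A program $\mathrm{First}(n)$ of width $2\cdot4^n$. Its function is hard.*
2. *Given a program $\Pi$ of width $\ell\ge2$ and length $S\le2^{n/c}$, a program $\mathrm{Next}(\Pi,n)$ of width at most $c(\ell+n)$. Either its function is hard, or $\mathrm{Eval}(\Pi,2^{cn})$ outputs the string printed by $\Pi$ with probability at least $2/3$.*

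Proof: Take $c=2b(a+b)$. For item 1, apply Lemma 4 to the identity map on $N^2$ bits, which hits every dense test with at most $N^2$ inputs.

For item 2, first apply Lemma 1 to obtain $\Pi^*$ and $W$. The length of $\Pi^*$ is at most $S^b\le N$, so its width $\ell^*$ is at most $\min(N,b(\ell+n))$. Next apply Lemma 3 with $M=N^a$. This gives a program for $G$ of width at most $b(\ell^*+an)\le N^2$ and length at most $N+N^{ab}$. Finally apply Lemma 4. The result has width at most $2b(b(\ell+n)+an)\le c(\ell+n)$ and length at most $2N+2N^{ab}+N^b\le N^c$.

Suppose that its function is not hard. By Lemma 4, $G$ misses a dense test of size at most $M$. By Lemma 3, a circuit of size at most $N^{ab}$ agrees with $W$ on at least a $1-1/M\ge1-S^{-b}$ fraction of inputs. Item 1 of Lemma 1 gives $\mathrm{size}(W)\le N^{ab+1}\le2^{cn}$, and item 2 of that lemma applies. $\square$

## 4 Lower Bounds from Efficient Learning Algorithms

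We continue to assume that circuits are learnable in time $T$. A *chain* is a sequence $n_0,\dots,n_t$ with $n_0$ large enough for Lemma 5 and $n_{i+1}\ge c^2n_i$. Its programs are
$$\Pi_0=\mathrm{First}(n_0),\qquad\Pi_{i+1}=\mathrm{Next}(\Pi_i,n_{i+1}).$$
They are well defined because $2^{cn_i}\le2^{n_{i+1}/c}$. Given $n_0,\dots,n_i$, one can build $\Pi_i$ in time $2^{O(n_i)}$. Let $F_i$ be the function of $4n_i$ variables that $\Pi_i$ prints. It is determined by the chain and involves no random choices.

**Lemma 6.** *In every chain:*

1. *$F_0$ is hard.*
2. *If $i<t$ and $F_{i+1}$ is not hard, then $\mathrm{Eval}(\Pi_i,2^{cn_{i+1}})$ outputs $F_i$ with probability at least $2/3$, in time $T(2^{cn_{i+1}})^{O(1)}$.*
3. *If $n_t\ge c^t4^{n_0}$, then $F_t$ can be computed deterministically in time $2^{O(n_t)}$.*

*The implied constants do not depend on the chain.*

Proof: The first two items restate Lemma 5. For the third, we show that the width $\ell_i$ of $\Pi_i$ satisfies $\ell_i\le2c^i4^{n_0}+2cn_i$. This holds for $i=0$, and by induction
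$$\ell_{i+1}\le c\ell_i+cn_{i+1}\le2c^{i+1}4^{n_0}+2c^2n_i+cn_{i+1}\le2c^{i+1}4^{n_0}+2cn_{i+1}.$$
So $\ell_t\le(2c+2)n_t$, and Fact 2 applies. $\square$

We can now prove the general form of the main theorem.

**Theorem 5.** *Suppose that circuits are learnable in time $T$. There are an integer $\beta\ge2$, an infinite set $J$ of powers of $\beta$, and a randomized algorithm running in time $T(2^{O(n)})^{O(1)}$ with the following property. On each input $n\in J$, with probability at least $2/3$, it outputs one fixed function of $4n$ variables whose size exceeds $T^{-1}(2^{n/2})$. Consequently*
$$\mathsf{BPTIME}\big(T(2^{O(n)})^{O(1)}\big)/1\not\subseteq\mathsf{SIZE}\big(T^{-1}(2^{n/8})\big).$$

Proof: Let $\beta=c^2$. Starting from a large power of $\beta$, cut the sequence of powers of $\beta$ into consecutive chains. A chain that begins at $n_0$ has $t=2n_0$. Then $n_t=c^{2t}n_0\ge c^t4^{n_0}$.

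On input $n$, the algorithm finds the chain and the position $i$ with $n=n_i$, and halts if there is none. It builds $\Pi_i$. If $i=t$, it evaluates $\Pi_t$ deterministically. Otherwise it runs $\mathrm{Eval}(\Pi_i,2^{c^3n})$.

In each chain take the largest $i$ for which $F_i$ is hard, and put $n_i$ in $J$. Such an $i$ exists because $F_0$ is hard. Either $i=t$ or $F_{i+1}$ is not hard, so by Lemma 6 the algorithm outputs $F_i$ with probability at least $2/3$.

Define a language whose slice at length $4n$, for $n\in J$, is this function. All other slices are empty. The advice bit says whether the input length is $4n$ for some $n\in J$. $\square$

**Proof of Theorem 1:** Suppose $\mathsf P\subseteq C[\mathsf{poly}]$. By Fact 1, circuits are learnable in time $T(s)=s^d$ for some integer $d$. Theorem 5 gives $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^{n/(8d)})$. $\square$

**Proof of Theorem 3:** Suppose P has C-circuits of quasi-polynomial size. By Fact 1 we may take $T(s)=2^{\lceil\log s\rceil^d}$ for some integer $d$. Theorem 5 gives a language decidable in time $2^{O(n^d)}$ with one advice bit that has size $2^{\Omega(n^{1/d})}$ infinitely often. Pad inputs of length $n$ to length $n^d$, and take any $\epsilon<1/d^2$. $\square$

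The advice was needed because the successful position varies from chain to chain. If all chains have the same number of terms, one position can be built into the algorithm.

**Proof of Theorem 2:** Suppose $\mathsf P\subseteq C[\mathsf{poly}]$, and again take $T(s)=s^d$. Let $\lambda$ be admissible, with $\lambda^{(k)}(n)\le\log n$ for large $n$. Fix a large $x_0$ and define
$$x_{j+1}=\min\{m:\lambda(m)>x_j\}.$$
Since $\lambda(m)=o(m)$, taking $x_0$ large ensures that $x_{j+1}\ge\max(c^2,8d+1)\,x_j$ for all $j$. Since $\lambda$ is nondecreasing,
$$x_j\le\lambda^{(k)}(x_{j+k})\le\log x_{j+k}.$$

Cut the sequence $2dx_0,2dx_1,\dots$ into consecutive chains, each with $t=2k$. A chain that begins at $n_0=2dx$ ends at $n_t\ge2^{2^x}$. For large $x_0$ this is at least $c^t4^{n_0}$, so item 3 of Lemma 6 applies to every chain. Also $\sigma(2dx_j)=2^{x_j}$.

Let $i\in\{0,\dots,t\}$ be the largest position such that $F_i$ is hard in infinitely many chains. It exists by item 1 of Lemma 6. If $i<t$, discard the finitely many chains in which $F_{i+1}$ is hard.

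Consider *any* remaining chain, and write $n_i=2dx_j$. By item 2 or item 3 of Lemma 6, we can compute $F_i$ with probability at least $2/3$ in time $2^{O(x_{j+1})}$. This holds whether or not $F_i$ is hard.

Define a language $L$ as follows. For each remaining chain, its slice at length $m=x_{j+1}-1$ applies $F_i$ to the first $8dx_j\le m$ input bits. All other slices are empty. Given $m$, we can compute all terms $x_j\le m+1$ in polynomial time and so tell which case applies. Thus $L\in\mathsf{BPE}$, with bounded error on every input.

For infinitely many of these lengths $F_i$ is hard. The slice then has size greater than $2^{x_j}$, and $x_j\ge\lambda(m)$ by the minimality of $x_{j+1}$. Hence $L\notin\mathsf{SIZE}(2^{\lambda(n)})$. $\square$

Here are explicit admissible functions. Fix $k\ge4$. Put $a_i=k+i$ for $0\le i<k$ and $a_{i+k}=2^{a_i}$ for $i\ge0$. This sequence is increasing, and $a_{i+1}=a_i^{\omega(1)}$. Let $\lambda(n)=a_{i-1}$ when $a_i\le n<a_{i+1}$ and $i\ge1$, and let $\lambda(n)=0$ for $n<a_1$. For large $n$ we have $\lambda^{(k)}(n)=a_{i-k}\le\log n$, so $\lambda$ is admissible.

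The size bound is $s(n)=2^{\lambda(n)}=a_{i+k-1}$. On the points $a_i$, applying $s$ a total of $k$ times is the same as exponentiating $k-1$ times. Moreover $s(s(n))\ge2^{a_{i+2}}=2^{n^{\omega(1)}}$, so $s$ is beyond half-exponential.

## 5 Lower Bounds from Non-trivial Learning Algorithms

Let $\gamma(n)\ge3\cdot2^{-n/2}$ be rational and computable in time $2^{O(n)}$. A *non-trivial learner* for $(\mathcal F_n)$ is a randomized algorithm that, for some such $\gamma$, runs in time $2^{O(n)}$ and makes at most $\gamma2^n$ membership queries. For all large $n$ and every $f\in\mathcal F_n$, with probability at least $2/3$ it must output a circuit that agrees with $f$ on at least a $1/2+\gamma$ fraction of inputs. This includes learners with time $2^n/n^{\omega(1)}$ and inverse polynomial advantage, as in [5]. We enforce the time and query bounds on every target.

We need two more published results.

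**Theorem 6** ([31]; see [32] for the oracle form). *For every $\delta>0$ and $n_0$ there is a randomized polynomial-time oracle algorithm with the following property. Let $\mathcal R$ be a set of truth tables that, for each $n\ge n_0$, contains at least half of the $n$-variable functions and none of size at most $2^{\delta n}$. With oracle $\mathcal R$, the algorithm PAC learns Boolean circuits with membership queries under the uniform distribution. Its hypotheses are circuits with $\mathcal R$-gates.*

**Theorem 7** ([33]). *For every $\epsilon>0$ there are $\theta>0$ and a deterministic algorithm with the following property. Given the truth table of an $m$-variable function of size greater than $2^{\epsilon m}$, with $m$ large, it outputs in time $2^{O(m)}$ a list of strings of length $\lfloor2^{\theta m}\rfloor$. For every circuit of size at most $2^{\theta m}$, the acceptance probabilities on this list and on uniform inputs differ by at most $1/10$.*

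**Proof of Theorem 4:** Let $N=2^n$. Put $B_n(f,r)=1$ if the learner with coins $r$ achieves agreement at least $1/2+\gamma$ on $f$, and $B_n(f,r)=0$ otherwise. This predicate is computable in time $2^{O(n)}$. For large $n$ we have:

- **(B1)** If $f\in\mathcal F_n$, then $\Pr_r[B_n(f,r)=1]\ge2/3$.
- **(B2)** For every $r$, $\Pr_f[B_n(f,r)=1]\le1/50$.

To see (B2), condition on the answers to the queries. This fixes the hypothesis and leaves the other values of $f$ uniform. The expected number of agreements is at most $N/2+\gamma N/2$. Hoeffding's inequality bounds the probability of success by $e^{-\gamma^2N/2}\le e^{-9/2}<1/50$.

*Obtaining an efficient learner.* By (B2) and Markov's inequality, at least $9/10$ of all $f$ have $\Pr_r[B_n(f,r)=1]\le1/5$. To learn a target of size $s$, run the algorithm of Theorem 6 with error $1/s$ and failure probability $1/(2s)$. Supply its oracle as follows.

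For each $n$ such that $2^n$ is at most its running time, draw $O(2^n+\log s)$ coin strings once and for all. Put $f$ in $\mathcal R$ if $B_n(f,r)=1$ for fewer than half of these strings. By Hoeffding's inequality and a union bound over all $f$ and these $n$, the condition of Theorem 6 holds at all these lengths except with probability $1/(2s)$. Longer truth tables are never consulted. Replace the oracle gates of the hypothesis by circuits with the sampled strings built in. This shows that circuits are learnable in polynomial time.

*Leaving the class.* Apply Theorem 5. For some $\epsilon>0$ and infinitely many lengths $m$ of the form $4\beta^j$, which we call good, we can compute a fixed $m$-variable function of size greater than $2^{\epsilon m}$. This takes time $2^{O(m)}$ and succeeds with probability at least $2/3$. Let $\mathcal G$ be the list that Theorem 7 produces from this function.

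Choose a constant $q$ so large that $B_n$ has size at most $2^{\theta m}$ for $n=\lfloor m/q\rfloor$. Draw $f$ and $r$ independently as prefixes of members of $\mathcal G$. By (B2) and Theorem 7, for each fixed $r$ the probability that $B_n(f,r)=1$ is at most $1/50+1/10$. By averaging, some $f$ from $\mathcal G$ has $B_n(f,r)=1$ for at most half of the $r$ from $\mathcal G$. Let $f_n$ be the first such $f$. It can be found from $\mathcal G$ in deterministic time $2^{O(n)}$.

If $f_n$ belonged to $\mathcal F_n$, then (B1) and Theorem 7 would make this fraction at least $2/3-1/10>1/2$. So $f_n\notin\mathcal F_n$.

For large $n$, at most one $m$ of the form $4\beta^j$ satisfies $\lfloor m/q\rfloor=n$. The advice bit says whether there is a good one. If so, the $n$-th slice of the language is $f_n$. Otherwise the slice is empty. $\square$

**Conclusions and Open Problems.** For unrestricted circuits, efficient randomized learning yields exponential lower bounds at the price of one advice bit. Three limitations remain. Without advice we do not reach size $2^{n^\epsilon}$, and all our bounds hold only on infinitely many input lengths. For learners that run in merely subexponential time on polynomial-size circuits, we do not improve on [5]. Finally, for a restricted class C the conclusion is a disjunction, because the selection step needs hitting sets against circuits that can run the learner. It would be interesting to know whether a polynomial-time learner for C always implies $\mathsf{BPE}/1\not\subseteq C[2^{\epsilon n}]$ for some $\epsilon>0$.
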